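# Testing Properties of Likelihood Ratios: An Algebraic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Testing whether two distributions on $[n]$ are equal takes $\Theta(n^{2/3})$ samples, while testing whether they are close takes $n^{1-o(1)}$. We show that these are two cases of one classification. It covers all closed properties of a fixed number of distributions that are invariant under renaming and splitting domain elements. The distance parameter is a small constant, and no continuity or tolerance is assumed.

For pairs of distributions, every nontrivial such property has sample complexity $\Theta(n^{1/2})$, one of $\Theta(n^{2/3}),\Theta(n^{4/5}),\Theta(n^{6/7}),\dots$, or $n^{1-o(1)}$, and an explicit rule says which. For any fixed number of distributions, $n^{1-\Omega(1)}$ samples suffice at every distance exactly when the property is stably closed under taking Zariski closures of its likelihood ratios. For semialgebraic properties stability is automatic, and those that are not Zariski closed need $\Theta(n/\log n)$ samples.

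## 1 Introduction

For dense graphs, the properties testable with constantly many queries have a combinatorial characterization [3]. Valiant [17] sought a comparable theory for distributions. He found a near-optimal tester for all *weakly continuous* symmetric properties and deduced that approximating statistical distance takes $n^{1-o(1)}$ samples. He also proved that testing equality takes $\Omega(n^{2/3})$ samples, nearly matching [4]. Equality is not a continuous property, and he left open the general situation for such properties.

**Exact Properties and Their Exponents.** The continuous theory has since become sharp, with $n/\log n$ as the typical answer [15, 16, 18, 12], and it has universal estimators [1, 11]. Exact properties have mostly been treated one at a time. Equality takes $\Theta(n^{2/3})$ samples [9], as does being a mixture of two other sampled distributions [2]. Conditional independence of two bits takes $\Theta(n^{6/7})$ [7]. For one distribution, tolerance is known to cost at most about a square [8]. These results leave a basic question:

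> *Which properties can be tested with polynomially fewer than $n$ samples, and what determines the exponent?*

**Likelihood Ratios.** We answer the first part of this question for properties that are unaffected when a domain element is split into proportional pieces, and both parts in the case of two distributions.

Given $p_1,\dots,p_d$, the *type* of element $i$ is the vector $(p_1(i),\dots,p_d(i))$, scaled to lie in the probability simplex $\Delta$. The *type measure* is the law of the type of an element drawn from the average of the $p_y$. This is Blackwell's standard measure [5]. A *type property* is a closed set of type measures (Definition 2). We also allow a joint distribution on $[d]\times[n]$, whose types are its $n$ conditional distributions on $[d]$. The three exact properties above are type properties, as is having statistical distance at most $\alpha$.

### 1.1 Our Results

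Throughout, $d$, the property and the distance $\epsilon$ are fixed as $n$ grows. Lower bounds hold for all sufficiently small $\epsilon>0$.

For pairs, types lie in $[0,1]$. The *index* of a set of types counts each interior point twice and each endpoint once, as in the classical moment problem [13]. The index of a property is the supremum of the indices of the supports of its members. A property is *closed under reweighting* if, with each member $\mu$, it contains every measure on $\operatorname{supp}\mu$ with the same mean.

**Theorem 1.** *Let $\mathcal P$ be a type property of pairs of distributions that some pair fails.*

*(a) If $\mathcal P$ has finite index $D$ and is closed under reweighting, its sample complexity is $\Theta(n^{1-1/(2D-1)})$. The only exception is the property of having disjoint supports, whose complexity is $\Theta(\sqrt n)$.*

*(b) Otherwise its sample complexity is $n^{1-o(1)}$.*

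For general $d$, call a property *Zariski closed* if, with each member $\mu$, it contains every measure of the same mean whose types satisfy all the polynomial equations that hold on $\operatorname{supp}\mu$. *Stable* Zariski closure asks the same for equations that hold approximately (Definition 3).

**Theorem 2.** *Let $\mathcal P$ be a type property, for any fixed $d$.*

*(a) $\mathcal P$ is stably Zariski closed if and only if for every $\epsilon>0$ there is a $c>0$ such that $O(n^{1-c})$ samples suffice to test it.*

*(b) Suppose $\mathcal P$ is semialgebraic (Definition 4). If it is Zariski closed, then $O(n^{1-c})$ samples suffice, with $c>0$ independent of $\epsilon$. Otherwise its sample complexity is $\Theta(n/\log n)$.*

**Theorem 3.** *Let $V$ be a nonempty closed proper subset of $\Delta$, and consider the property that all types lie in $V$.*

*(a) If $V$ is not the common zero set in $\Delta$ of a family of polynomials, the sample complexity is $n^{1-o(1)}$.*

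*(b) If it is, and $b$ is the least degree that suffices, the complexity is $\Omega(n^{1-1/b})$ and $O(n^{1-1/(4b-1)})$.*

*(c) If $V$ is the zero set of an irreducible polynomial of degree $b$ that takes both signs on $\Delta$, the complexity is $\Theta(n^{1-1/(4b-1)})$.*

*The same holds if the mean is fixed at a relative interior point of the convex hull of $V$.*

The exponents $2/3$ for equality and $6/7$ for conditional independence are the cases $b=1$ and $b=2$ of part (c). The following further examples, each understood to include its limits, are verified in the appendix.

| Property | Samples |
|---|---|
| $p_1$ is $p_2$ conditioned on some event | $\Theta(n^{4/5})$ |
| $p_1/p_2$ takes at most $r$ values | $\Theta(n^{1-1/(4r-1)})$ |
| $p_3\propto p_1^\beta p_2^{1-\beta}$, with $\beta=a/b\in(0,1)$ in lowest terms | $\Theta(n^{1-1/(4b-1)})$ |
| The same, with $\beta\in(0,1)$ irrational | $n^{1-o(1)}$ |
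| $p_1,\dots,p_d$ span a space of dimension at most $r$, where $1\le r<d$ | $\Theta(n^{2/3})$ |
| $p_1,\dots,p_d$ are mixtures of $r$ unknown distributions, where $3\le r<d$ | $\Theta(n/\log n)$ |

For $d\ge3$ we do not determine the exact exponent of every Zariski closed property. We also do not address running time or the dependence on $\epsilon$.

### 1.2 Our Techniques

**Damped Moments.** With few samples, one can estimate the moments of the type measure only after each element has been discounted by a factor depending on its weight. This distorts masses but preserves equations. Our statistic extends those used for equality [9] and conditional independence [7] to arbitrary polynomials.

**Algebraic Blindness.** Valiant matches moments by moving a little mass to higher frequencies, and uses continuity to keep the property nearly unchanged. We must keep the property exactly, so in yes-instances we change frequencies but introduce no new types. Such changes can imitate the moments of any measure on the Zariski closure of the types.

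We take fingerprints and moment matching from [17], masking by frequent elements from [4], and duality with polynomial approximation from [16, 18, 12].

**Roadmap.** Section 3 gives the tester. Sections 4–6 build the lower bound, and Section 7 proves the three theorems. Supporting proofs are in the appendix.

## 2 Definitions

We write $|\cdot|$ for the $L_1$ norm, and regard polynomials as functions on the affine hull of $\Delta\subset\mathbb R^d$. Measures on $\Delta$ are probability measures unless stated otherwise. Put
$$\|f\|=\max_\Delta|f|,\qquad \|f\|_\mu=\Big(\int f^2d\mu\Big)^{1/2},\qquad m(\mu)=\int x\,d\mu .$$
The earthmover distance $W$, with ground metric $|\cdot|$, makes the set of measures on $\Delta$ compact.

**Definition 1.** An *instance* is a distribution $p$ on $[d]\times[n]$. We call $y\in[d]$ a label and $i\in[n]$ an element. Element $i$ has *weight* $w_i=\sum_yp(y,i)$ and, if $w_i>0$, *type* $x_i=p(\cdot,i)/w_i$. The *type measure* is $\mu_p=\sum_iw_i\delta_{x_i}$.

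**Definition 2.** A *type property* is a nonempty closed set $\mathcal P$ of measures on $\Delta$ in which the finitely supported members are dense. An instance $p$ is a *yes-instance* if $\mu_p\in\mathcal P$. A tester must accept yes-instances, and reject instances at $L_1$ distance more than $\epsilon$ from every yes-instance on $[d]\times[n]$, each with probability at least $2/3$.

The mean $m(\mu_p)$ is the distribution of the label. A tuple $(p_1,\dots,p_d)$ is the instance $p(y,i)=p_y(i)/d$, and a property of tuples is one whose members all have uniform mean. Sampling the tuple and sampling the instance are equivalent up to constant factors. Our hard instances always have the mean of a member of $\mathcal P$, so for properties of tuples they are themselves tuples.

For $V\subseteq\Delta$, let $Z(V)$ be the set of points of $\Delta$ at which every polynomial vanishing on $V$ vanishes.

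**Definition 3.** $\mathcal P$ is *Zariski closed* if $\mu\in\mathcal P$, $m(\nu)=m(\mu)$ and $\operatorname{supp}\nu\subseteq Z(\operatorname{supp}\mu)$ together imply $\nu\in\mathcal P$.

It is *stably Zariski closed* if for every $\epsilon>0$ there are $D$ and $t_0$ such that $W(\nu,\mathcal P)\le\epsilon$ whenever $\mu\in\mathcal P$, $m(\nu)=m(\mu)$, $t\ge t_0$, and
$$\|f\|_\nu\le t\|f\|_\mu+t^{-D}\|f\|\qquad\text{for all $f$ of degree at most $D$.}\tag{1}$$

The second notion implies the first. Indeed, if $\operatorname{supp}\nu\subseteq Z(\operatorname{supp}\mu)$, then (1) holds for large $t$ by finite-dimensionality.

**Definition 4.** $\mathcal P$ is *semialgebraic* if $\mathcal P=\bigcup_\alpha\mathcal P_\alpha$, where $\alpha$ ranges over a compact semialgebraic set and
$$\mathcal P_\alpha=\Big\{\mu:\int\varphi_l(\alpha,x)\,d\mu(x)\le0\text{ for }l=1,\dots,s\Big\}$$
for continuous semialgebraic functions $\varphi_l$.

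It is *finitely determined* if for each $\mu\in\mathcal P$ there are finitely many continuous functions such that every measure giving them the same integrals as $\mu$ lies in $\mathcal P$.

Semialgebraic properties are finitely determined. So are Zariski closed ones: use the coordinates and the distance to $\operatorname{supp}\mu$.

We often *sparsify* a measure. Given finitely many continuous functions and $\delta>0$, apply Carathéodory's theorem in each cell of a fine partition. The result is a measure on the original support, within earthmover distance $\delta$, with the same integrals. Its number of atoms is bounded in terms of $d$, $\delta$ and the number of functions.

**Lemma 1.**

*(a) $W(\mu_p,\mu_q)\le3|p-q|$.*

*(b) If $\mathcal P$ is finitely determined and $\epsilon>0$, there is an $\epsilon'>0$ such that, for large $n$, every $p$ with $W(\mu_p,\mathcal P)\le\epsilon'$ is within $\epsilon$ of a yes-instance on $[d]\times[n]$.*

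*(c) For every $\nu$ and $m\in\Delta$, some image $\nu'$ of $\nu$ has mean $m$ and satisfies $W(\nu,\nu')\le|m-m(\nu)|$.*

We draw $\mathrm{Poi}(k)$ samples instead of $k$, which affects sample complexities by only a constant factor. The counts of the pairs $(y,i)$ are then independent. We call $\lambda_i=kw_i$ the *rate* of element $i$.

## 3 The Canonical Tester

Fix $D\ge2$. Each polynomial $F$ of degree at most $D$ can be written uniquely as $F(x)=\mathbb E\,u(Y_1,\dots,Y_D)$, with $u$ symmetric and the $Y_j$ drawn independently from $x$. If element $i$ is sampled $N_i\ge D$ times, let $U_i(F)$ be the average of $u$ over the $D$-subsets of its observed labels. Otherwise let $U_i(F)=0$. Put
$$S(F)=\frac1k\sum_iN_iU_i(F),\qquad \tilde\mu_p=\sum_iw_i\Pr[\mathrm{Poi}(\lambda_i)\ge D-1]\,\delta_{x_i}.$$
The measure $\tilde\mu_p\le\mu_p$ is the damped type measure. Let $\hat m$ be the vector of label counts divided by $k$.

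**Lemma 2.** *There is a constant $C_D$ such that, for every $p$, with probability at least $0.9$,*
$$|\hat m-m(\mu_p)|\le\frac{C_D}{\sqrt k}\quad\text{and}\quad\Big|S(F)-\int F\,d\tilde\mu_p\Big|\le\frac{C_D\|F\|}{\sqrt k}\quad\text{for all $F$ of degree at most $D$.}\tag{2}$$

**Definition 5 (Canonical Tester).** The *Canonical Tester of degree $D$* accepts if and only if (2) holds with some yes-instance on $[d]\times[n]$ in place of $p$.

Yes-instances are accepted with probability at least $0.9$. Soundness will follow from the next lemma.

**Lemma 3.** *Suppose (2) holds for $p$ and the tester accepts. Then some $\mu\in\mathcal P$ has $|m(\mu)-m(\mu_p)|=O(k^{-1/2})$ and satisfies*
$$\int F\,d\mu_p\le\frac{n\sigma}{k}\|F\|+O(\sigma^{1-D})\Big(\int F\,d\mu+\frac{\|F\|}{\sqrt k}\Big)\tag{3}$$
*for all $0<\sigma\le1$ and all $F$ of degree at most $D$ that are nonnegative on $\Delta$.*

*Proof.* Let $\mu=\mu_q$, where $q$ is the yes-instance found by the tester. Since $\tilde\mu_q\le\mu$, we have $\int F\,d\tilde\mu_p\le\int F\,d\mu+2C_D\|F\|/\sqrt k$. Elements of rate below $\sigma$ have total weight at most $n\sigma/k$. Every other element has damping factor $\Omega(\sigma^{D-1})$. □

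**Theorem 4.** *Let $M\subseteq\Delta$ be closed, and let $\mathcal F$ be a compact set of polynomials of degree at most $D$, each nonnegative on $\Delta$. The property*
$$\mathcal P=\Big\{\mu:\ m(\mu)\in M\text{ and }\int F\,d\mu=0\text{ for some }F\in\mathcal F\Big\}$$
*is testable with $O(n^{1-1/(2D-1)})$ samples.*

*Proof.* The property is finitely determined, so take $\epsilon'$ from Lemma 1(b). By compactness there is a $\delta>0$ such that $W(\nu,\mathcal P)\le\epsilon'$ whenever $m(\nu)$ is within $\delta$ of $M$ and $\int F\,d\nu\le\delta$ for some $F\in\mathcal F$.

In (3), choose $F\in\mathcal F$ with $\int F\,d\mu=0$, and let $\sigma=\eta k/n$. The right side is
$$O\big(\eta+(n/\eta k)^{D-1}k^{-1/2}\big).$$
This is at most $\delta$ if $\eta$ is small and $k$ is a large multiple of $n^{(2D-2)/(2D-1)}$. So, when (2) holds, only instances within $\epsilon$ of a yes-instance are accepted. □

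Changing the coefficients $N_i$ in $S$ removes the damping when $k$ is a large multiple of $n/\log n$. The resulting bound is in the spirit of [15, 16, 14], and we prove it in the appendix.

**Lemma 4.** *Every finitely determined type property is testable with $O(n/\log n)$ samples.*

**Discussion.** Symmetry alone cannot give a discrete list of exponents. Testing for support size at most $n^\alpha$ takes $n^{\alpha-o(1)}$ samples for each $\alpha\in(0,1)$ [15]. Invariance under splitting excludes such examples by leaving the frequencies unconstrained. The next three sections use this freedom.

## 4 Step 0: The Ensemble Lemma

A *profile* is a finite measure $\omega$ with compact support in $(0,\infty)\times\Delta$. Its *ensemble* is a Poisson point process with intensity $k\lambda^{-1}\omega(d\lambda,dx)$. Each point $(\lambda,x)$ is an element, and receives $\mathrm{Poi}(\lambda x_y)$ samples with label $y$.

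The *fingerprint* records, for each nonzero $a\in\mathbb N^d$, how many elements have count vector $a$. When elements are named at random, the tester's view can be simulated from the fingerprint.

We use two standard bounds on the total variation distance between products of Poisson variables with means $\Phi(a)$ and $\Phi'(a)$. It is at most each of
$$\sum_a|\Phi(a)-\Phi'(a)|\qquad\text{and}\qquad\Big(\sum_a\frac{(\Phi(a)-\Phi'(a))^2}{\Phi(a)}\Big)^{1/2}.\tag{4}$$

**Lemma 5 (Ensemble Lemma).** *Suppose two profiles satisfy*
$$\Big|\int\lambda^{j-1}f(x)\,d(\omega^+-\omega^-)\Big|\le\delta_j\|f\|\qquad\text{for all $j\ge1$ and all $f$ of degree at most $j$.}$$

*(a) Their fingerprints are within total variation distance $k\sum_j\delta_j(d+1)^j/j!$.*

*(b) Suppose also that $\delta_j=0$ for $j\le L$ and $\delta_j\le3B^{j-1}$ for $j>L$, where $B\le1$. If $\omega^+$ has mass at least $c$ at $(1,v)$, with $v$ interior to $\Delta$, the distance is $O_{c,v}(\sqrt k\,B^L)$.*

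*Proof.* The fingerprint entries are independent Poisson variables with means
$$\Phi^\pm(a)=\frac k{a!}\int\lambda^{|a|-1}e^{-\lambda}x^a\,d\omega^\pm .$$
Expanding $e^{-\lambda}$ gives
$$|\Phi^+(a)-\Phi^-(a)|\le\frac k{a!}\sum_{l\ge0}\frac{\delta_{|a|+l}}{l!}.$$
Since $\sum_{|a|=i}1/a!=d^i/i!$, part (a) follows from the first bound in (4).

In part (b) the difference is at most $9kB^L/a!$, while $\Phi^+(a)\ge kce^{-1}v^a/a!$. The series $\sum_av^{-a}/a!$ converges, so the second bound in (4) applies. □

## 5 Step 1: The Fixed-Type Matching Theorem

**Definition 6.** Let $\mu$ and $\nu$ be finitely supported with equal means, and let $L,A\ge1$. We say $\nu$ is *$(L,A,\zeta)$-hidden in $\mu$* if for each $2\le j\le L$ there is a function $h_j$ on $\operatorname{supp}\mu$ with $|h_j|\le A^{j-1}$ and
$$\Big|\int f\,d\nu-\int fh_j\,d\mu\Big|\le\zeta\|f\|\qquad\text{for all $f$ of degree at most $j$.}$$

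The functions $h_j$ may be large and may take negative values. The next theorem realizes them with very little mass, all of it on the types of $\mu$.

**Theorem 5 (Fixed-Type Matching).** *There is an absolute constant $C_0$ with the following property. Let $\nu$ be $(L,A,\zeta)$-hidden in $\mu$, let $0<B\le L$ and $0<\gamma\le1/2$, and put $\tau=\gamma B/(4L^2A)$. Then some signed measure $\xi$ on $[\tau,B]\times\operatorname{supp}\mu$ satisfies:*

- *For each atom $x$ of $\mu$, $\ \int\xi(d\lambda,\{x\})=0$ and $\int(1+\lambda)\,|\xi|(d\lambda,\{x\})\le C_0\gamma\mu(x)$.*
- *For $2\le j\le L$ and $f$ of degree at most $j$,*
$$\Big|\int\lambda^{j-1}f\,d\xi-\tau^{j-1}\int f\,d(\nu-\mu)\Big|\le\zeta\tau^{j-1}\|f\|.$$

*Proof.* Put $\rho=B/(4L^2)$. Let $q$ be a univariate polynomial of degree less than $L$ with $|q(\lambda)|\le1+\lambda$ on $[\rho,B]$. Then
$$Q(\lambda)=q(\lambda)(1-\lambda/B)^{\lceil B\rceil}$$
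has degree at most $2L$, and $|Q(\lambda)|\le(1+\lambda)e^{-\lambda}\le1$ on $[\rho,B]$.

Map $[\rho,B]$ affinely onto $[-1,1]$. The complex disc $|\lambda|\le\rho$ is sent to points $z$ with $|z+1|=O(L^{-2})$. Bernstein's growth inequality bounds $|Q|$ there by $\max_\pm|z\pm\sqrt{z^2-1}|^{2L}=O(1)$. On the same disc, $|1-\lambda/B|^{\lceil B\rceil}\ge3/4$. By Cauchy's estimate, the coefficient of $\lambda^{j-1}$ in $q$ has magnitude at most $C\rho^{1-j}$, for an absolute constant $C$.

The Hahn–Banach and Riesz theorems now give signed measures $\sigma_j$ on $[\rho,B]$ with
$$\int\lambda^l\,d\sigma_j=\mathbf 1[l=j-1]\quad(0\le l<L),\qquad\int(1+\lambda)\,d|\sigma_j|\le C\rho^{1-j}.$$
Set
$$\xi=\sum_{j=2}^L\tau^{j-1}\,\sigma_j\otimes(h_j-1)\mu .$$
The moment conditions hold by construction. Since $\tau A/\rho=\gamma$, the weighted variation at type $x$ is at most $2C\mu(x)\sum_{j\ge2}\gamma^{j-1}\le4C\gamma\mu(x)$. □

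## 6 Step 2: The Algebraic Blindness Theorem

An ensemble meets its prescribed masses only on average, which is not enough for an exact property. We correct its fluctuations with a few extra elements.

**Theorem 6 (Algebraic Blindness).** *Fix $d$, $s$ and $0<\eta<1/2$. There is a $\gamma>0$ such that the following holds for all large $k$.*

*Let $\nu$ be $(L,A,\zeta)$-hidden in $\mu$. Suppose each has at most $\sqrt k$ atoms, and every atom of $\mu$ has mass at least $2/(\eta k)$. Put $\tau=4k/n$ and $B=4L^2A\tau/\gamma$, and assume $B\le L$. Assume also one of:*

*(a) $k\zeta\tau+k\sum_{j>L}(d+1)^jB^{j-1}/j!\le\gamma$;*

*(b) $\zeta=0$, $\mu$ has an atom interior to $\Delta$, and $\sqrt k\,B^L$ is below a small constant depending on $\mu$ and $\gamma$.*

*Then, for any functions $\varphi_1,\dots,\varphi_s$, no tester with $k/2$ samples distinguishes the following two classes of instances on $[d]\times[n]$, all of mean $m(\mu)$:*

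- *those whose type measure is supported in $\operatorname{supp}\mu$ and gives each $\varphi_l$ the same integral as $\mu$;*
- *those whose type measure is within $3\eta$ of $\nu$.*

*Proof.* Take $\xi=\xi_+-\xi_-$ from Theorem 5, and note that $\tau\le\gamma$. Define
$$\omega^+=(1-\eta)(\delta_\tau\otimes\mu+\xi_+)+\gamma\,\delta_1\otimes\mu,\qquad\omega^-=(1-\eta)(\delta_\tau\otimes\nu+\xi_-)+\gamma\,\delta_1\otimes\mu .$$
For small $\gamma$, their moment discrepancies in the sense of Lemma 5 are at most $0$ for $j=1$, $\zeta\tau^{j-1}$ for $2\le j\le L$, and $3B^{j-1}$ for $j>L$. Under either hypothesis, the fingerprints are within $0.01$ in total variation.

To both ensembles add, for each atom $v$ of $\mu$, one *filler* element of type $v$ and rate
$$\Lambda_v=k\big(\mu(v)-\omega^+((0,\infty)\times\{v\})\big)\ge k\eta\mu(v)/2\ge1 .$$
The first inequality holds for small $\gamma$. Fillers do not increase the distance between the fingerprints. Since $\xi_+$ and $\xi_-$ have equal mass at each type, the expected vector of label rates is now $k\,m(\mu)$ on both sides.

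Each ensemble has at most $k/\tau=n/4$ random elements in expectation. So with probability $1-o(1)$ there are at most $n$ elements in all.

*Correcting the first ensemble.* Let $X_x$ be the total rate of the random elements of type $x$, minus its expectation. These variables are independent, and
$$\operatorname{Var}X_x=k\int\lambda\,\omega^+(d\lambda,\{x\})\le C_1\gamma k\mu(x),\qquad C_1=C_0+2 .$$
Let $g_1,\dots,g_r$, with $r\le s+d$, be an orthonormal basis in $L^2(\mu)$ for the span of the coordinates and the $\varphi_l$. Add to the rate of filler $v$ the amount
$$Y_v=-\mu(v)\sum_lg_l(v)\sum_xX_xg_l(x).$$
This cancels the fluctuation in the integral of each $g_l$ exactly. Moreover,
$$\mathbb E\sum_v\frac{Y_v^2}{\Lambda_v}\le\frac2{\eta k}\sum_l\mathbb E\Big(\sum_xX_xg_l(x)\Big)^2\le\frac{2rC_1\gamma}\eta .$$
For small $\gamma$, the sum on the left is at most $10^{-4}$ with probability at least $0.99$. On that event all rates remain positive, because $\Lambda_v\ge1$. By (4), the conditional law of the sample then changes by at most $0.01$. Dividing the rates by $k$ gives an instance of the first class.

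*Correcting the second ensemble.* Write $m=m(\mu)$ and ignore labels with $m_y=0$. The total rate $R_y$ of label $y$ is positive, with mean $km_y$ and variance
$$k\int\lambda x_y^2\,d\omega^-\le C_1\gamma km_y .$$
Multiply all rates of label $y$ by $km_y/R_y$. By (4), the law of the sample changes by at most
$$\mathbb E\Big(\sum_y\frac{(R_y-km_y)^2}{km_y}\Big)^{1/2}\le\sqrt{dC_1\gamma}\le0.01 .$$
Dividing by $k$ gives an instance of mean $m$.

The elements arising from $\delta_\tau\otimes\nu$ have total rate $(1-\eta)k\nu(x)$ at each type $x$, up to errors whose absolute values sum to at most $k^{3/4}$ in expectation. The rescaling changes rates by $O(\sqrt k)$ in total, in expectation. By Lemma 1(a), with probability $1-o(1)$ the type measure is within $2\eta+o(1)$ of $\nu$.

We thus have distributions on the two classes whose $\mathrm{Poi}(k)$-sample fingerprints are within $0.1$ of each other. A tester with $k/2$ samples would separate them by $1/3-o(1)$. □

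**Corollary 1.** *Let $\mu\in\mathcal P$, and suppose that $\mu$ is finitely supported or that $\mathcal P$ is finitely determined. Let $L\ge1$ and $m(\nu)=m(\mu)$, and suppose $\int f\,d\nu=0$ for every $f$ of degree at most $L$ that vanishes on $\operatorname{supp}\mu$.*

*Then for every $\epsilon<W(\nu,\mathcal P)/3$, testing $\mathcal P$ takes $\Omega(n^{1-1/(L+1)})$ samples. If $\mu$ gives positive mass to the interior of $\Delta$, it takes $\Omega(n^{1-1/(2L+1)})$.*

*Proof.* If necessary, sparsify $\mu$ within $\mathcal P$, keeping its moments up to degree $\max(2L,d)$. This preserves the polynomials of degree at most $L$ that vanish on its support. It also preserves $\int x_1\cdots x_d\,d\mu$, and hence the presence of interior mass. Sparsify $\nu$ to within $\eta$, keeping its moments up to degree $L$.

By linear algebra, $\nu$ is $(L,A,0)$-hidden in $\mu$ for some constant $A$. Apply Theorem 6 with the indicators of the atoms of $\mu$ as the $\varphi_l$. The first class then consists of yes-instances. For small $\eta$, the second class is $\epsilon$-far by Lemma 1(a). Since $B=O(k/n)$, conditions (a) and (b) hold for small multiples of the two stated sample sizes. □

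The permitted range of $\epsilon$ does not depend on $L$. So if one $\nu\notin\mathcal P$ works for every $L$, the complexity is $n^{1-o(1)}$. (Learning the instance always gives an $O(n)$ upper bound.)

## 7 Step 3: The Classification Theorems

We need two more facts. The first supplies no-instances.

**Lemma 6.** *Suppose no nonzero polynomial of degree at most $L$ is nonnegative on $\Delta$ and vanishes on $\operatorname{supp}\mu$. Then some $\nu$ with support $\Delta$ has the same moments as $\mu$ up to degree $L$.*

*Proof.* The moment vectors of measures on $\Delta$ form a convex body. A supporting hyperplane at the vector of $\mu$ would give a forbidden polynomial, so that vector is interior. It is therefore a convex combination in which the uniform measure on $\Delta$ has positive weight. □

The second separates the equations that nearly hold from those that clearly fail.

**Lemma 7.** *Let $E$ be the space of polynomials of degree at most $D$, let $R=\dim E$, and let $t>1$ and $G\ge2$. For every $\mu$ there are $T\in\{t,t^G,\dots,t^{G^R}\}$ and a decomposition $E=E_0\oplus E_1$, orthogonal in $L^2(\mu)$, such that*
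$$\|f\|_\mu^2\le T^{-G}\|f\|^2\ \text{ on }E_0,\qquad\|f\|^2\le CT\|f\|_\mu^2\ \text{ on }E_1 .$$
*Both projections have norm at most $C$ with respect to $\|\cdot\|$, where $C$ depends only on $d$ and $D$.*

*Proof.* Diagonalize $\|\cdot\|_\mu^2$ with respect to the $L^2$ norm of the uniform measure on $\Delta$, which is equivalent to $\|\cdot\|$ on $E$. One of the $R+1$ disjoint intervals $(T^{-G},T^{-1}]$ contains no eigenvalue. Split the spectrum there. □

### Pairs of Distributions

*Proof of Theorem 1.* All measures in this proof have mean $1/2$.

If the index is infinite, fix $\nu\notin\mathcal P$. For every $L$, some finitely supported member has more than $L$ atoms, and no nonzero polynomial of degree at most $L$ vanishes on its support. If the index is finite but closure under reweighting fails, some $\nu\notin\mathcal P$ is supported on the atoms of a member. In both cases Corollary 1 applies for every $L$, proving (b).

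For the upper bound in (a), associate with the support $V$ of each member the polynomial
$$F_V(x)=x^{\mathbf 1[0\in V]}(1-x)^{\mathbf 1[1\in V]}\prod_{v\in V\cap(0,1)}(x-v)^2 .$$
Let $\mathcal F$ be the closure of this bounded family of polynomials of degree at most $D$. To apply Theorem 4, we must show that every $\nu$ supported on the zeros of some $F\in\mathcal F$ lies in $\mathcal P$.

Write $F=\lim F_{V_l}$, where $V_l=\operatorname{supp}\mu_l$ and $\mu_l\in\mathcal P$. Along a subsequence, $V_l$ converges to the zero set $V$ of $F$. There are two cases.

- If $V$ has points on both sides of $1/2$, move the atoms of $\nu$ to nearby points of $V_l$, and restore the mean with $o(1)$ mass at a point of $V_l$. By closure under reweighting, this gives members of $\mathcal P$ converging to $\nu$.
- Otherwise $\delta_{1/2}$ is the only measure on $V$ of mean $1/2$, so $\mu_l\to\nu$.

In either case $\nu\in\mathcal P$.

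For the lower bound, note that $D\ge2$. Unless $\mathcal P$ is the disjoint-supports property, some member of index $D$ has an interior atom. A nonzero nonnegative polynomial vanishing on its support has degree at least $D$, since interior roots are double. Lemma 6 with $L=D-1$ gives a measure of infinite support, which is outside $\mathcal P$. Corollary 1 then gives $\Omega(n^{1-1/(2D-1)})$.

For disjoint supports, Corollary 1 with $L=1$ gives $\Omega(\sqrt n)$. For the upper bound, reject if some element is seen with both labels. By Lemma 1(b) and compactness, a far pair has $\sum_iz_i=\Omega(1)$, where $z_i=\min_yp(y,i)$. It is accepted with probability at most $\prod_i\big(1-(1-e^{-kz_i})^2\big)$. This is below $0.1$ if some $kz_i\ge5$. Otherwise it is at most $\exp(-\Omega(k^2\sum_iz_i^2))\le\exp(-\Omega(k^2/n))$. □

### The General Characterization

*Proof of Theorem 2(a), sufficiency.* Take $\epsilon'$ from Lemma 1(b), and take $D$ from Definition 3 for $\epsilon'/2$. With $R$ as in Lemma 7, put
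$$G=2D(2D+2),\qquad c=1/(4G^{R+1}),\qquad k=n^{1-c}.$$
Run the Canonical Tester of degree $2D$. Suppose (2) holds and the tester accepts, and take $\mu$ from Lemma 3. Apply Lemma 7 with $t=n^c$, so that $n/k\le T$ and $T^G\le\sqrt k$.

For $f\in E_0$, inequality (3) with $F=f^2$ and $\sigma=T^{-(2D+2)}$ gives
$$\|f\|_{\mu_p}^2=O(T^{-2D-1})\|f\|^2 .$$
Decomposing an arbitrary $f\in E$, we obtain
$$\|f\|_{\mu_p}\le O(\sqrt T)\|f\|_\mu+O(T^{-D-1/2})\|f\| .$$

By Lemma 1(c), some $\nu$ of mean $m(\mu)$ has $W(\nu,\mu_p)=O(T^{-G})$. Replacing $\mu_p$ by $\nu$ changes the squared norm by $O(T^{-G})\|f\|^2$. So for large $n$, (1) holds with $t=T$. Hence $W(\mu_p,\mathcal P)\le\epsilon'$, and $p$ is within $\epsilon$ of a yes-instance. □

*Proof of Theorem 2(a), necessity.* If some finitely supported member has a mean-preserving reweighting outside $\mathcal P$, Corollary 1 gives $n^{1-o(1)}$. So assume there is none, and that stable closure fails at distance $\epsilon_0$.

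Fix $L\ge2$. Let $R$ be the dimension of the polynomials of degree at most $L$, and put $G=2L$ and $D=G^{R+1}$. For arbitrarily large $t$, there are $\mu\in\mathcal P$ and $\nu$ of equal means that satisfy (1) and have $W(\nu,\mathcal P)>\epsilon_0$. Constants below do not depend on $t$.

Replace $\mu$ by a finitely supported member so close to it that the means differ by at most $t^{-D}$ and (1) holds with $2t^{-D}$. Then sparsify both measures to $O(1)$ atoms, keeping moments up to degree $2L$ and moving $\nu$ by at most $\epsilon_0/4$. By our assumption, $\mu$ stays in $\mathcal P$. The inequality still holds for polynomials of degree at most $L$.

Apply Lemma 7 in degree $L$. On $E_0$ we get $\|f\|_\nu=O(T^{1-L})\|f\|$. Let $h\in E_1$ satisfy $\int fh\,d\mu=\int f\,d\nu$ for all $f\in E_1$. Then
$$\|h\|^2\le CT\int h\,d\nu\le CT\|h\|,$$
so $\|h\|\le CT$. By orthogonality, $\int fh\,d\mu$ and $\int f\,d\nu$ differ by $O(T^{1-L})\|f\|$ for every $f$ of degree at most $L$.

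Put $k=T^{L-1}$, $n=\lceil T^{L+1}\rceil$ and $\eta=\epsilon_0/20$. Remove the atoms of $\mu$ of mass below $2/(\eta k)$ and renormalize. Use Lemma 1(c) to give $\nu$ the new mean. Both changes have size $O(1/k)$, so $\nu$ is now $(L,O(T),O(T/k))$-hidden in $\mu$.

In Theorem 6 we have $\tau=O(T^{-2})$ and $B=O(T^{-1})$, and the left side of condition (a) is $O(1/T)$. Apply the theorem with indicators of atoms as the $\varphi_l$. Finally, restore the removed atoms as identical extra elements on both sides, which a tester can simulate.

The first class now consists of yes-instances, and the second is $\epsilon_0/10$-far. So for every $L$, testing at this fixed distance takes $\Omega(n^{(L-1)/(L+1)})$ samples for infinitely many $n$. □

### The Semialgebraic Dichotomy

Enlarge the parameter $\alpha$ to include the mean, so that all members of each $\mathcal P_\alpha$ have the same mean. For nonempty $\mathcal P_\alpha$, let $V_\alpha$ be the closure of the set of atoms of its finitely supported members.

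**Lemma 8.**

*(a) Every member of $\mathcal P_\alpha$ is supported in $V_\alpha$, and some member has support $V_\alpha$.*

*(b) There is a $j_0$ such that every $Z(V_\alpha)$ is cut out in $\Delta$ by polynomials of degree at most $j_0$.*

*(c) For each $\alpha$ there is a $C$ such that $\max_{Z(V_\alpha)}|f|\le C^{\deg f}\max_{V_\alpha}|f|$ for every polynomial $f$.*

*Proof of Theorem 2(b).* Suppose first that $\mathcal P$ is Zariski closed. Let $H(\mu)$ be the Gram matrix in $L^2(\mu)$ of a basis for the polynomials of degree at most $j_0$, where $j_0\ge1$. This matrix determines the mean. By Lemma 8(a,b),
$$\mu\in\mathcal P,\quad m(\nu)=m(\mu),\quad\ker H(\mu)\subseteq\ker H(\nu)\qquad\Longrightarrow\qquad\nu\in\mathcal P.\tag{5}$$

Let $\mathcal K=H(\mathcal P)$, and let $\mathcal S$ be the set of Gram matrices of all measures. By Carathéodory's theorem and quantifier elimination, both are compact and semialgebraic. So is the set $\Omega$ of tuples
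$$(H_1,H_2,u,z)\in\mathcal K\times\mathcal S\times[0,1]^2$$
for which the two means agree and $uH_2\preceq H_1+zI$.

By (5), the function $u\cdot\operatorname{dist}(H_2,\mathcal K)$ vanishes on $\Omega$ wherever $z$ does. The Łojasiewicz inequality [6, §2.6] says that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $g$ does, then $|f|^N\le C|g|$ for some $N$ and $C$. Thus
$$\big(u\cdot\operatorname{dist}(H_2,\mathcal K)\big)^N\le Cz\qquad\text{on }\Omega .$$

Fix $D>\max(N,j_0)$. If (1) holds with $t$ large, we may take $u=1/(2t^2)$ and $z=O(t^{-2D})$. Then $\operatorname{dist}(H(\nu),\mathcal K)=O(t^{2-2D/N})$, which tends to $0$. By (5), $H(\nu)\in\mathcal K$ implies $\nu\in\mathcal P$, so compactness gives $W(\nu,\mathcal P)\to0$ uniformly.

Hence $\mathcal P$ is stably Zariski closed, with one $D$ for every $\epsilon$. The exponent $c$ in the proof of part (a) depends only on $d$ and $D$.

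Now suppose $\mathcal P$ is not Zariski closed. Lemma 4 gives the upper bound. For the lower bound, fix $\alpha$ and a measure $\nu\notin\mathcal P$ on $Z(V_\alpha)$ with the mean of the members of $\mathcal P_\alpha$. By sparsifying, we may take $\nu$ finitely supported.

By Lemma 8(c), duality and Carathéodory's theorem, for each $j\ge2$ there is a signed measure $c_j$ on $V_\alpha$ that agrees with $\nu$ on polynomials of degree at most $j$. It has at most $(j+1)^d$ atoms and total variation at most $C^j$.

Write $\varphi=(1,\varphi_1(\alpha,\cdot),\dots,\varphi_s(\alpha,\cdot))$. Averaging finitely many members gives a finitely supported $\mu_0\in\mathcal P_\alpha$ such that $\varphi(\operatorname{supp}\mu_0)$ spans the same space as $\varphi(V_\alpha)$. So there is a constant $c_0>0$ with the following property. For every measure $\kappa$ on $V_\alpha$, one can add mass on $\operatorname{supp}\mu_0$ to $c_0\kappa$ and obtain a measure $\mu\ge\mu_0/2$ with $\int\varphi\,d\mu=\int\varphi\,d\mu_0$. Such a $\mu$ lies in $\mathcal P_\alpha$.

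Let $L=\lceil2\log_2n\rceil$. Choose $\kappa$ on the atoms of $c_2,\dots,c_L$, giving each atom of $c_j$ mass at least $j^{-2}(j+1)^{-d}$. With $h_j=dc_j/d\mu$, the measure $\nu$ is $(L,A,0)$-hidden in $\mu$ for a constant $A$. The number of atoms of $\mu$, and the reciprocals of their masses, are polylogarithmic in $n$.

Choose $k$ so that $B=L/(20(d+1))$ in Theorem 6. Then $k=\Theta(n/\log n)$, and the left side of condition (a) is at most $k\sum_{j>L}(e/20)^j=o(1)$. With the functions $\varphi_l(\alpha,\cdot)$ and a small $\eta$, the theorem gives the lower bound. □

### Polynomial Identities

*Proof of Theorem 3.* Fix a mean $m$ in the relative interior of the convex hull of $V$, and a measure $\mu$ with support $V$ and mean $m$. For every $x$ in the affine hull of $V$, some measure on $V\cup\{x\}$ of mean $m$ has an atom at $x$.

For (a), choose $x\in Z(V)\setminus V$ and apply Corollary 1 for every $L$.

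For (b), the lower bound is trivial if $b=1$. Otherwise choose $x\notin V$ that satisfies all equations of $V$ of degree at most $b-1$, and take $L=b-1$. The upper bound is Theorem 4, applied to the sum of squares of the defining polynomials.

For (c), let $F$ be the polynomial. Its zero set separates an open ball in $\Delta$, so has dimension $d-2$ there. By irreducibility, the zeros at which the gradient vanishes have smaller dimension. Thus the set $V'$ of interior zeros with nonzero gradient has dimension $d-2$, and every polynomial vanishing on $V'$ is divisible by $F$.

If a multiple $FQ$ is nonnegative on $\Delta$, then $Q$ vanishes on $V'$, since $F$ changes sign there. So every nonnegative polynomial vanishing on $V$ is divisible by $F^2$. Lemma 6 and Corollary 1, with $L=2b-1$, give $\Omega(n^{1-1/(4b-1)})$. Theorem 4 applied to $F^2$ matches this. □

# APPENDIX

## Appendix to Section 2

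*Proof of Lemma 1.* (a) Let $f$ be 1-Lipschitz on $\Delta$, shifted so that $|f|\le1$. For $z=wx$ and $z'=w'x'$,
$$|wf(x)-w'f(x')|\le|w-w'|+w'|x-x'|\le3|z-z'|.$$
Sum over elements and use Kantorovich duality.

(b) If the claim fails, there is a sequence of $\epsilon$-far instances, with $n\to\infty$, whose type measures converge to some $\mu\in\mathcal P$. Let $\varphi_1,\dots,\varphi_s$ be the functions for $\mu$ in Definition 4, and put $\eta=\epsilon/(4(s+1))$.

Merge the lightest elements so as to leave $(s+1)^2$ elements unused. Along a subsequence, the elements of weight above $\eta$ are fixed in number, and their weights and types converge. Replace them by their limits and rescale the other elements. These steps change the instance by $o(1)$.

The type measure of the remaining, light elements converges to what is left of $\mu$. An optimal coupling therefore gives each light element a measure $\kappa_i$ such that $\sum_iw_i\kappa_i$ is exactly this remainder and $\sum_iw_i\int|x-x_i|\,d\kappa_i=o(1)$.

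Apply the Shapley–Folkman lemma to the sets
$$\{w_i(\varphi_1(x),\dots,\varphi_s(x),|x-x_i|):x\in\Delta\}\subset\mathbb R^{s+1}.$$
It lets us replace all but $s+1$ of the $\kappa_i$ by point masses, without changing the integrals of the $\varphi_l$ or the total cost. By Carathéodory's theorem, each exceptional $\kappa_i$ needs at most $s+2$ atoms, which we realize using the unused elements.

The result is a yes-instance at distance at most $2(s+1)\eta+o(1)<\epsilon$, a contradiction.

(c) A maximal coupling of $m(\nu)$ and $m$ gives a stochastic matrix $\Pi$ with $m(\nu)\Pi=m$. The map $x\mapsto x\Pi$ has cost at most $2\sum_ym(\nu)_y(1-\Pi_{yy})=|m-m(\nu)|$. □

## Appendix to Section 3

*Proof of Lemma 2.* Given $N_i$, the labels of element $i$ are independent draws from $x_i$. Also
$$\mathbb E\big[N_i\mathbf 1[N_i\ge D]\big]=\lambda_i\Pr[\mathrm{Poi}(\lambda_i)\ge D-1].$$
Hence $\mathbb E\,S(F)=\int F\,d\tilde\mu_p$.

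When $N_i\ge D$, one more sample changes $U_i$ by at most $2D\max|u|/(N_i+1)$. So in all cases it changes $N_iU_i$ by at most $(2D+1)\max|u|$. By the Poisson Poincaré inequality, a function of a $\mathrm{Poi}(k)$-sized sample that changes by at most $\delta$ when a point is added has variance at most $k\delta^2$. Thus $\operatorname{Var}S(F)=O(\|F\|^2/k)$.

Apply Chebyshev's inequality to a basis of polynomials and to the label counts. □

*Proof of Lemma 4.* By Lemma 1(b) and compactness, it suffices to estimate $\int F\,d\mu_p$ to a small constant error for finitely many polynomials $F$, of degree at most some $D\ge2$. The tester accepts if some member of $\mathcal P$ fits the estimates.

Put $\kappa=(\ln n)/(10D^2)$ and $J(\lambda)=\sin\sqrt{\kappa\lambda}/\sqrt{\kappa\lambda}$. Define an entire function and its coefficients by
$$G(\lambda)=\lambda\Big(\sum_{l\le D-2}\frac{\lambda^l}{l!}\Big)\Big(1-(1-J(\lambda))^{D-1}\Big)=\sum_lg_l\frac{\lambda^l}{l!}.$$
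Since $G(\lambda)=\lambda e^\lambda+O(\lambda^D)$ at zero, we have $g_l=l$ for $l<D$. So the estimator $\frac1k\sum_i(N_i-g_{N_i})U_i(F)$ has expectation
$$\frac1k\sum_i\big(\lambda_i-e^{-\lambda_i}G(\lambda_i)\big)F(x_i).$$
For $\lambda\ge0$, $|e^{-\lambda}G(\lambda)|\le2^D\lambda|J(\lambda)|\le2^D\sqrt{\lambda/\kappa}$. By Cauchy–Schwarz, the bias is at most $2^D\|F\|\sqrt{n/(\kappa k)}$. This is small when $k$ is a large multiple of $n/\log n$.

For complex $\lambda$,
$$|G(\lambda)|\le C(1+|\lambda|)^De^{D\sqrt{\kappa|\lambda|}}\le C(1+|\lambda|)^Dn^{0.1}e^{|\lambda|/4}.$$
Cauchy's estimate on the circle of radius $l$ gives $|g_l|=O(n^{0.1})$, uniformly in $l$. As in Lemma 2, the variance is $O(n^{0.2}/k)=o(1)$. □

## Appendix to Section 7

*Proof of Lemma 8.* (a) Sparsifying a member finely produces finitely supported members with atoms near every point of its support. For the second claim, take a countable mixture of members whose atoms are dense in $V_\alpha$.

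(b) By Carathéodory's theorem, each atom of a member is also an atom of a member with at most $s+2$ atoms. So the sets $V_\alpha$ form a semialgebraic family. By quantifier elimination, each is a union of boundedly many sets $X\cap O$, where $X\subseteq\mathbb C^d$ is a variety of bounded degree and $O\subseteq\mathbb R^d$ is open.

We show by induction on $\dim X$ that the Zariski closure of $X\cap O$ has bounded degree. We may assume $X$ is irreducible.

- If $X$ differs from its complex conjugate, replace it by their intersection.
- If it equals its conjugate and $O$ contains a smooth point of $X$, then $X\cap O$ is Zariski dense in $X$.
- Otherwise replace $X$ by its singular locus.

Each replacement lowers the dimension, and keeps the degree bounded by Bézout's inequality. Finally, varieties of bounded degree are cut out by polynomials of bounded degree.

(c) We use Sadullaev's theorem [19]. Let $X$ be an irreducible complex algebraic variety, and let $K\subset X$ be compact and not pluripolar in the smooth part of $X$. Then for every compact $K'\subset X$ there is a $C$ such that $\max_{K'}|f|\le C^{\deg f}\max_K|f|$ for all polynomials $f$.

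Let $X$ be a component of the complex Zariski closure of $V_\alpha$. If $X$ is a point, it lies in $V_\alpha$. Otherwise, the semialgebraic set $K=X\cap V_\alpha$ is Zariski dense in $X$, so its real dimension equals $\dim_{\mathbb C}X$. It therefore contains an open piece of the smooth real locus of $X$.

In local holomorphic coordinates, this piece is an open subset of $\mathbb R^{\dim X}\subset\mathbb C^{\dim X}$, which is not pluripolar. Apply the theorem to each component, with $K'=X\cap\Delta$. □

**The Examples of Section 1.1.**

*Conditioning and few likelihood ratios.* Both properties are closed under reweighting. Their indices are $3$ and $2r$, so Theorem 1 applies.

*Geometric mixtures.* The property says that, for some $c\in[0,1]$, every type satisfies $x_1^\beta x_2^{1-\beta}=cx_3$. For $0<c<1$, the center of $\Delta$ is interior to the convex hull of this curve.

If $\beta=a/b$, apply Theorem 4 to the squares of $x_1^ax_2^{b-a}-c^bx_3^b$. For $c=1/2$ this polynomial is irreducible and takes both signs. The proof of Theorem 3(c) then gives the lower bound, since a measure of full support lies on no curve of the family.

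If $\beta$ is irrational, the functions $t^{i+\beta j}$ are linearly independent, so the curve for $c=1/2$ is Zariski dense. Corollary 1 applies for every $L$.

*Low dimension.* Apply Theorem 4, with $D=2$, to the squared Euclidean distances to $r$-dimensional subspaces. For the lower bound, apply Corollary 1 with $L=1$ and $\mu$ the point mass at the center of $\Delta$.

*Mixtures of $r$ distributions.* The property says that all types lie in the convex hull of some $r$ points of $\Delta$, so it is semialgebraic. There is a nonnegative $4\times4$ matrix of rank $3$ and nonnegative rank $4$ [10]. Adding an identity block, repeating rows and normalizing gives a $d$-tuple of rank $r$ that lacks the property.

Its types span an affine space of dimension $r-1$ through the center of $\Delta$. A small simplex around the center in this space is the support of a member of the property, and is Zariski dense in the space. The property is therefore not Zariski closed, and Theorem 2(b) gives $\Theta(n/\log n)$.
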